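# Iterability in the Associative-Commutative Lambek Calculus is Decidable but not Primitive Recursive

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of (Pentus, 1994), finitely many types of **LP** derive a common type exactly when they have the same count. The construction in (Costa Florêncio, 2003) calls for a type whose powers derive a common type only finitely many at a time.

This paper determines, for **LP** and **LP**$_\emptyset$, when infinitely many powers of a type derive a common type. This happens exactly when some power derives a type $X/X$. The property is decidable but Ackermann-hard, and the exponent needed has no primitive recursive bound. Pentus's theorem is thereby extended from finite sets to context-free sets.

## 1 Introduction

The limit points that make rigid Lambek grammars unlearnable (Foret and Le Nir, 2002; Costa Florêncio, 2003) involve a word of type $X/X$, which can be repeated at will. The second of these papers also needs a word with the opposite behaviour: every context should accept only boundedly many copies of it, although the bound can be made as large as desired. The type proposed there is $a\backslash a^a$, where $a^a$ is the lifted type $a/(a\backslash a)$.

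This raises a question. *Which types can be repeated without bound in some fixed context?* We call them *iterable*. They are not easy to recognize: $a\backslash a^a$ itself turns out to be one. We prove the following, with or without the empty sequent.

1. A type is iterable iff one of its powers derives a type $X/X$ (Theorem 7).
2. The iterable multisets over a finite set of types are the integer points of a computable convex cone. It is decidable whether all members of a context-free set of strings of types derive a common type (Theorem 12).
3. Iterability of a single product-free type is Ackermann-hard (Theorem 17). In contrast, deciding whether the type itself derives some $X/X$ is in NP (Corollary 18).

We know of no earlier treatment of these questions. The closest result is Pentus's criterion for finite sets. Results on the language of a given grammar do not apply directly, since here the context is unknown and may be of any size.

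## 2 The Lambek Calculus

Under commutativity $B/A$ and $A\backslash B$ are equivalent. We write $A\multimap B$ for both, associating to the right. Antecedents are finite multisets, which we also treat as vectors: $0$ is empty, $\Gamma+\Delta$ or $\Gamma,\Delta$ is the union, and $k\Delta$ is $k$ copies of $\Delta$. If $\Theta=T_1+\dots+T_m$, then $\Theta\multimap C$ abbreviates $T_1\multimap\dots\multimap T_m\multimap C$. The length $|\cdot|$ counts primitives and connectives.

The axioms are $p\vdash p$ for primitive $p$, and the rules are

$$\frac{\Gamma,A\vdash B}{\Gamma\vdash A\multimap B}[\multimap R]\qquad\frac{\Gamma\vdash A\quad\Gamma',B\vdash C}{\Gamma,\Gamma',A\multimap B\vdash C}[\multimap L]$$

$$\frac{\Gamma,A,B\vdash C}{\Gamma,A\bullet B\vdash C}[\bullet L]\qquad\frac{\Gamma\vdash A\quad\Gamma'\vdash B}{\Gamma,\Gamma'\vdash A\bullet B}[\bullet R].$$

This is **LP**$_\emptyset$. In **LP** the rule $[\multimap R]$ requires $\Gamma\ne0$. Everything below holds for either calculus. The type introduced by a rule is its *principal* type. Cut is admissible, $[\multimap R]$ and $[\bullet L]$ are invertible, and derivations are always taken to be cut-free.

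The *count* $\#A$ lies in the free abelian group on the primitives. It is given by $\#p=p$, $\#(A\bullet B)=\#A+\#B$ and $\#(A\multimap B)=\#B-\#A$. If $\Gamma\vdash C$, then $\#\Gamma=\#C$ (van Benthem, 1991). A *join* of a set of antecedents is a type that they all derive. By (Pentus, 1994), any two types with the same count have a join in **LP**, and hence so do finitely many.

**Definition 1** *A multiset $\Delta$ is* iterable *if it is empty, or there is a type $B$ with $n\Delta\vdash B$ for infinitely many $n$. It is a* modifier *if $\Delta,X\vdash X$ for some type $X$.*

Iterable multisets have count zero. In the terminology of (Fritz, 2017), $X$ is a catalyst.

A *branching vector addition system with states* (BVASS) has configurations $q(v)$, where $q$ is a state and $v$ is a vector of natural numbers. It has finitely many rules of four forms, where $\mathbf 1_i$ is a unit vector:

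- $q(0)$ is an axiom;
- from $q'(v)$ infer $q(v+\mathbf 1_i)$;
- from $q'(v+\mathbf 1_i)$ infer $q(v)$;
- from $q'(v)$ and $q''(w)$ infer $q(v+w)$.

The *reachability problem* asks whether a given $q(0)$ can be inferred. It is Ackermann-hard, hence not primitive recursive, even without the last form of rule (Czerwiński and Orlikowski, 2021; Leroux, 2021). Its decidability is proved in the preprint (Bizière, Leroux and Sutre, 2026b). Only the decidability claims of Section 4 depend on that preprint.

The connection between BVASS and linear logic is due to (de Groote, Guillaume and Salvati, 2004). It was used in (Pshenitsyn, 2022) to show that **LP** languages need not be semilinear.

## 3 The construction of a modifier

We follow one branch of a derivation upwards and treat the premises beside it as labels. Branching systems are viewed in a similar way in (Bizière, Leroux and Sutre, 2026b).

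**Definition 2** *A* step *is an edge between two types, of one of the following kinds. Its side sequent must be derivable.*

| kind | source → target | side sequent | consumes | produces |
|---|---|---|---|---|
| 1 | $(A\multimap B)\to B$ | none | $0$ | $A$ |
| 2 | $C\to C$ | none | $A\bullet B$ | $A+B$ |
| 3 | $C\to C$ | $\Sigma\vdash A$ | $\Sigma+(A\multimap B)$ | $B$ |
| 4 | $C\to A$ | $\Sigma,B\vdash C$ | $\Sigma+(A\multimap B)$ | $0$ |
| 5 | $A\bullet B\to A$ or $B\bullet A\to A$ | $\Sigma\vdash B$ | $\Sigma$ | $0$ |

*The* effect *of a step or a walk is what it produces minus what it consumes. For multisets $\Delta,\Delta'$ we write $\Delta\Rightarrow\Delta'$ if $\Delta'-\Delta$ is the effect of a closed walk. We say that $\Delta$* vanishes *if $\Delta\Rightarrow\dots\Rightarrow0$. The closed walks in such a sequence are its* phases.

Non-negativity is required between phases, but not within a phase. Sums of vanishing multisets vanish. A path going up a derivation from $\Gamma\vdash C$ to $\Gamma'\vdash C'$ gives a walk from $C$ to $C'$ with effect $\Gamma'-\Gamma$.

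Steps of kinds 2 and 3 are called *free*. They do not depend on $C$, so they can be moved to any vertex.

**Lemma 3** *In a vanishing sequence for $\Delta$, all principal types and all types in side sequents are subtypes of members of $\Delta$. The vertices can be taken to be such subtypes too. The number of steps plus the total length of the side sequents is $|\Delta|$.*

Proof: Suppose that $D$ is a longest counterexample to the first claim. Then $D$ is not an immediate subtype of any principal type. So $D$ is never produced, and it is not the target of a non-free step.

By the table, $D$ is either consumed or the source of a non-free step. In the first case it must also be produced, since the total effect is $-\Delta$ and $D\notin\Delta$. In the second case it is the target of the cyclically preceding non-free step. Both are contradictions.

It follows that non-free steps run between subtypes. A phase consisting only of free steps can be moved to a subtype. Finally, every step satisfies

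$$|\text{source}|+|\text{consumed}|=1+|\text{side sequent}|+|\text{target}|+|\text{produced}|,$$

and summing over all steps gives the last claim. $\square$

**Lemma 4** *A multiset $\Delta$ is a modifier iff it vanishes. If $\Delta$ is a product-free modifier, then $\Delta,X\vdash X$ for a product-free $X$.*

Proof:

**1.** We show that vanishing multisets are modifiers. The empty multiset is one, with $X$ primitive. Let $\Delta\Rightarrow\Delta'$ by a closed walk at $C$, and let $\Delta',X\vdash X$. Let $\Theta$ be everything the walk consumes, and put

$$Y=X\multimap\Theta\multimap C.$$

Then $\Theta,\Delta',X,Y\vdash C$. Read backwards, the walk is a series of rule applications leading from this sequent to $\Theta,\Delta,X,Y\vdash C$. Hence $\Delta,Y\vdash Y$. Every antecedent on the way contains $Y$, so the derivation is valid in **LP**. By Lemma 3, no product is introduced if the original multiset has none.

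**2.** For the converse we temporarily allow two kinds of *cut step*, each of *weight* $|X|$. Kind 6 counts as free and kind 7 does not. All other steps have weight zero.

| kind | source → target | side sequent | consumes | produces |
|---|---|---|---|---|
| 6 | $C\to C$ | $\Sigma\vdash X$ | $\Sigma$ | $X$ |
| 7 | $C\to X$ | $\Sigma,X\vdash C$ | $\Sigma$ | $0$ |

A modifier vanishes by a single step of kind 7. It therefore suffices to show that a positive total weight can always be lowered. We need three observations.

(a) *If $\Sigma\vdash A\bullet B$, there are free steps with total effect $A+B-\Sigma$ and weight $|A|+|B|$.* Follow the succedent up to its $[\bullet R]$, with premises $\Sigma_1\vdash A$ and $\Sigma_2\vdash B$. This path consists of free steps and has effect $\Sigma_1+\Sigma_2-\Sigma$. Add a step of kind 6 for each premise.

(b) *If $\Sigma,A\multimap B\vdash C$, there is a walk from $C$ to $B$ with effect $A-\Sigma$ and weight $|A|+|B|$.* Follow $A\multimap B$ up to its $[\multimap L]$. Add a step of kind 6 for the left premise and one of kind 7 for the right premise.

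(c) *If $\Sigma,X\vdash X$, there is a closed walk with effect $-\Sigma$ and weight less than $|X|$.* If $X$ is primitive, follow its occurrence in the antecedent up to an axiom. If $X=A\bullet B$, apply (a) to $\Sigma,A,B\vdash X$. If $X=A\multimap B$, apply (b) to $\Sigma,A,X\vdash B$.

Now take a cut step $\sigma$ on a type $X$. There are three cases.

*The side sequent of $\sigma$ has the form $\Sigma',X\vdash X$.* Then $\sigma$ is a loop with effect $-\Sigma'$. Delete it, and append the walk given by (c) as a last phase.

*The step $\sigma$ has kind 6 and $X\notin\Sigma$.* Since the sequence ends in $0$, some step $\sigma'$ in the same or a later phase consumes $X$. Choose it in the earliest such phase. All multisets between the phases of $\sigma$ and $\sigma'$ then contain $X$. We may therefore delete $\sigma$, provided we replace $\sigma'$ by a walk with the same endpoints and the combined effect of the two steps. This is done as follows.

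- If $X$ belongs to the multiset $\Sigma'$ of $\sigma'$, cut $\Sigma\vdash X$ into the side sequent of $\sigma'$.
- If $X$ is principal and $\sigma'$ has kind 2, use (a).
- If $X=A\multimap B$ is principal and $\sigma'$ has kind 3, use kind 6 with side sequent $\Sigma,\Sigma'\vdash B$.
- If $X=A\multimap B$ is principal and $\sigma'$ has kind 4 and source $C'$, use kind 7 with side sequent $\Sigma,\Sigma',A\vdash C'$.

*The step $\sigma$ has kind 7 and source $C\ne X$.* The cyclically next non-free step $\sigma'$ has source $X$, so it differs from $\sigma$. Move the free steps between them to $C$, and replace the pair as follows.

- If $\sigma'$ has kind 1, use (b).
- If $\sigma'$ has kind 5 and target $A$, use kind 7 with side sequent $\Sigma,\Sigma',A\vdash C$.
- If $\sigma'$ has kind 4 or 7, its side sequent has succedent $X$. Cut it into $\Sigma,X\vdash C$ to obtain a step of the same kind with source $C$.

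In every case the total weight decreases. $\square$

The next order is the one on branching runs from (Bizière, Leroux and Sutre, 2026a; 2026b), restated for derivations. It extends the order on Petri net runs of (Jančar, 1990).

**Definition 5** *Let $\pi$ derive $\Gamma\vdash C$ and let $\pi'$ derive $\Gamma+\Delta\vdash C$. Recursively, $\pi\trianglelefteq\pi'$ if some subderivation $\pi''$ of $\pi'$ ends in the same axiom as $\pi$, or in the same rule with the same principal type, and their immediate subderivations satisfy $\pi_i\trianglelefteq\pi''_i$.*

**Lemma 6** *Every infinite sequence of derivations over a finite set of types contains $\pi$ and a later $\pi'$ with $\pi\trianglelefteq\pi'$. Whenever $\pi\trianglelefteq\pi'$, the difference $\Delta$ vanishes by steps whose side sequents are derived by proper subderivations of $\pi'$.*

Proof: Order sequents by equality of succedents and inclusion of antecedents. By Dickson's lemma this is a well-quasi-order, so we may pass to a subsequence with increasing end-sequents. Label each node with its axiom, or with its rule, principal type and premises. Compare premises by the order just given and the other data by equality. Finite ordered trees with well-quasi-ordered labels are well-quasi-ordered by embedding (Kruskal, 1960), which gives the required pair.

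For the second claim we use induction on $\pi$. Let $\Delta_i$ be the difference belonging to $\pi_i\trianglelefteq\pi''_i$. Then $\pi''$ derives $\Gamma+\sum_i\Delta_i\vdash C$, where the sum is empty for an axiom. The path from the root of $\pi'$ to that of $\pi''$ gives $\Delta\Rightarrow\sum_i\Delta_i$. Each $\Delta_i$ vanishes by induction. $\square$

**Theorem 7** *A multiset $\Delta$ is iterable iff $k\Delta$ is a modifier for some $k\ge1$.*

Proof: Let $\Delta\neq0$. If $k\Delta,X\vdash X$, then cut gives $nk\Delta\vdash X\multimap X$ for all $n\ge1$. Conversely, apply Lemma 6 to derivations of $n\Delta\vdash B$ for increasing $n$. Some $(n'-n)\Delta$ with $n<n'$ vanishes, and Lemma 4 applies. $\square$

Disregarding order, a context-free set of strings is effectively a finite union of sets $\Gamma_i+\sum_j\mathbb N\Delta_{ij}$ (Parikh, 1966).

**Corollary 8** *A context-free set of non-empty strings of types, written in this form, has a join iff all $\Gamma_i$ have the same count and all $\Delta_{ij}$ are iterable.*

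Proof: If $B$ is a join, then $\#\Gamma_i=\#B$. Moreover $n\Delta_{ij}\vdash\Gamma_i\multimap B$ whenever the antecedent is non-empty.

Conversely, there are $k$ and $X$ with $k\Delta_{ij},X\vdash X$ for all $i,j$: take a common multiple of the exponents from Theorem 7 and the product of the corresponding types. Every member of the set is then $\Gamma+M$, where $M,X\vdash X$ and $\Gamma$ ranges over finitely many non-empty multisets of equal count. If $P_\Gamma$ is the product of $\Gamma$, we have

$$\Gamma,M\vdash X\multimap(X\bullet P_\Gamma).$$

These finitely many succedents have a join by Pentus's theorem. $\square$

In particular, the set of *all* positive powers of an iterable type has a join.

## 4 The construction of the cone

Fix a set $F$ of $m$ types, closed under subtypes. In this section all steps and vectors are over $F$, as Lemma 3 permits. There are still infinitely many steps, because $\Sigma$ is unbounded.

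**Definition 9** *An $N$-step is a step whose $\Sigma$ has at most $N$ members, with $\Sigma=0$ for kinds 1 and 2. Let $Z_N$ consist of the non-negative rational multiples of effects of closed walks of $N$-steps. For $v,v'\in\mathbb Q_{\ge0}^F$, write $v\Rightarrow_Nv'$ if $v'-v\in Z_N$. Let $K_N$ be the set of $v$ with $v\Rightarrow_N\dots\Rightarrow_N0$.*

The set $K_N$ is a convex cone. Clearing denominators shows that $v\in K_N$ iff a positive multiple of $v$ vanishes by $N$-steps.

The following proof adapts the analysis of continuous Petri nets in (Fraca and Haddad, 2015); see also (Blondin and Haase, 2017).

**Lemma 10** *One can compute a Boolean combination of homogeneous linear inequalities that defines $K_N$.*

Proof: The $N$-steps form a finite computable graph. By Euler's theorem, the non-zero members of $Z_N$ that come from closed walks at $C$ are effects of non-negative rational circulations whose support is connected and meets $C$, and all such effects arise in this way. So $Z_N$ is definable in linear arithmetic. Its members based at a given $C$ are closed under addition.

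We claim that $v\in K_N$ iff there are $u,u'\ge0$ with the same support $I$ such that:

- $v$ leads to $u$, and $u'$ leads to $0$, each by at most $m$ applications of $\Rightarrow_N$;
- $u'-u=z_1+\dots+z_m$, with each $z_i\in Z_N$ supported in $I$.

The lemma follows from the claim by Fourier–Motzkin elimination.

**1.** Given these data, start at $u$ and add $z_1/\ell,\dots,z_m/\ell$ in turn, $\ell$ times over. All points visited are supported in $I$ and lie within $O(1/\ell)$ of the segment from $u$ to $u'$. On that segment the coordinates in $I$ are bounded away from zero. So for large $\ell$ all points visited are non-negative.

**2.** Let $v=v_0\Rightarrow_N\dots\Rightarrow_Nv_r=0$ and $y_i=v_i-v_{i-1}$. Let $I_i$ be the union of the supports of $v_0,\dots,v_i$, and put $I=I_r$.

Start at $v$ and run through $i=1,\dots,r$, adding $\varepsilon_iy_i$ whenever $I_i\ne I_{i-1}$. The vector $y_i$ is positive on $I_i\setminus I_{i-1}$ and zero outside $I_i$. So for a small enough $\varepsilon_i\in(0,\frac12)$ the result is non-negative with support $I_i$. After at most $m$ additions we reach a vector $u$ with support $I$.

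The same procedure, run backwards from $0$ with the vectors $-y_i$ and coefficients $\varepsilon_i'$, gives $u'$. Setting unused coefficients to zero, we get

$$u'-u=\sum_i(1-\varepsilon_i-\varepsilon'_i)\,y_i.$$

Grouping the terms by the base vertices of their walks gives $z_1,\dots,z_m$. $\square$

The *shape* of a step is all its data except $\Sigma$. There are finitely many shapes. Call a step *$N$-reducible* if $\Sigma=\Sigma_0+\Xi$, where $\Sigma_0$ belongs to an $N$-step of the same shape and $\Xi\in K_N$.

**Lemma 11**

1. *A multiset that vanishes by $N$-reducible steps lies in $K_N$.*
2. *For some $N$, all steps are $N$-reducible.*
3. *Given $N$, it is decidable whether all steps are $N$-reducible.*

Proof:

**1.** Replace each step by the corresponding $N$-step. This adds $\Xi\ge0$ to its effect. The sequence stays non-negative and now ends in a sum of members of $K_N$, which lies in $K_N$.

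**2.** For each shape, consider all derivations of side sequents of that shape. Finitely many of them suffice to have one $\trianglelefteq$-below each of the others, since otherwise we could choose a sequence contradicting Lemma 6. Let $N$ bound the sizes of the antecedents in these finite sets.

We show that every step is $N$-reducible, by induction on the size of a derivation $\pi'$ of its side sequent. Steps without a side sequent are trivially so. Take $\pi\trianglelefteq\pi'$ from the finite set. This gives $\Sigma=\Sigma_0+\Xi$. By Lemma 6 and the induction hypothesis, $\Xi$ vanishes by $N$-reducible steps. So $\Xi\in K_N$ by part 1.

**3.** Fix a shape. By Lemma 10, the multisets that are not of the form $\Sigma_0+\Xi$ are Presburger-definable, hence effectively semilinear. We must decide whether one of them makes the side sequent derivable.

The derivable sequents $\Gamma\vdash C$ over $F$ are the reachable configurations $C(\Gamma)$ of a BVASS with auxiliary states. For each rule, it decrements the active antecedent types of the premises, adds the premises if there are two, and increments the principal type if that is on the left. For **LP**, the test $\Gamma\ne0$ is made by decrementing and restoring some counter.

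For each linear component of the semilinear set, append rules that subtract its base and any number of its periods. For kind 4, subtract the additional type $B$ as well. What remains is an instance of the reachability problem. $\square$

**Theorem 12** *Given a finite set of types, one can compute a convex cone, defined by a Boolean combination of linear inequalities, whose integer points are the iterable multisets over that set. In particular iterability is decidable, and so is the existence of a join for a context-free set of non-empty strings of types.*

Proof: Close the set under subtypes, and use Lemma 11 to find an $N$ for which all steps are $N$-reducible. By Theorem 7 and Lemma 4, $\Delta$ is iterable iff a positive multiple of it vanishes. By Lemmas 3 and 11 this holds iff $\Delta\in K_N$. Restrict $K_N$ to the original types, and apply Lemma 10 and Corollary 8. $\square$

The Appendix shows that the cone need not be closed.

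## 5 The construction of a hard type

A product-free type has the form

$$T=(\Theta_1\multimap p_1)\multimap\dots\multimap(\Theta_j\multimap p_j)\multimap p,$$

with $j\geq0$ and $p,p_1,\dots,p_j$ primitive. We call $p$ its *value*.

We use the usual long normal form. If a product-free sequent $\Gamma\vdash p$ is derivable, then $\Gamma=T+\Gamma_1+\dots+\Gamma_j$ for some *head* $T$ with value $p$, and the *premises* $\Gamma_i,\Theta_i\vdash p_i$ are derivable. (This follows by induction on a derivation, using the right premise of the last $[\multimap L]$ and the invertibility of $[\multimap R]$.) Repeating the decomposition gives a finite *normal tree*, in which each member of $\Gamma$ is the head of exactly one node.

**Definition 13** *Let $\Delta$ be product-free. A $\Delta$-run is a sequence of product-free sequents with primitive succedents, called* goals. *A move from $\Gamma\vdash p$ takes a head with value $p$, either out of $\Gamma$ or from an unlimited supply of members of $\Delta$. It distributes the rest of $\Gamma$ over the premises, and continues with one of them. The other premises, its* side premises, *must be derivable after adding members of $\Delta$.*

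**Lemma 14** *If $\Delta\ne0$ is product-free and iterable, there is an infinite $\Delta$-run.*

*Fix any moment of such a run. Call an occurrence of a type* old *if it is in the antecedent at that moment, or is added later by an old head. From some moment on, no old occurrence is a head or goes to a side premise.*

Proof: By Theorem 7 and Lemma 4 there are $k\ge1$ and a product-free $X=\Theta\multimap p$ such that $nk\Delta,X,\Theta\vdash p$ for all $n$. The normal trees of these sequents have unbounded size and bounded branching, so they have arbitrarily long branches. Erasing the $nk$ copies of $\Delta$ gives arbitrarily long runs from $X,\Theta\vdash p$. Each sequent allows finitely many moves, so König's lemma gives an infinite run.

The total length of the old occurrences never increases. It decreases whenever one of them is a head or goes to a side premise. $\square$

We refer to a use of the second part as *waiting*.

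**Definition 15** *Let $\Lambda$ be a finite set of product-free types over a set $P$ of primitives, and let $g\in P$. Take new primitives $t,r,u,d,e$, and put $J=e\multimap e\multimap e$. Define multisets*

$$p^{\downarrow}=(p\multimap e),\qquad(U\multimap V)^\downarrow=U^\uparrow+V^\downarrow+e,$$

$$p^{\uparrow}=(e\multimap p),\qquad(U\multimap V)^\uparrow=U^\downarrow+V^\uparrow+J.$$

*Let $h(T)=T^\downarrow+J$, extended additively to multisets. Put*

$$\begin{aligned}
S_1&=r\multimap t,& S_2&=g\multimap t\multimap r,& \Lambda'&=\Lambda+S_1+S_2,\\
R&=(u\multimap r)\multimap r,\quad& D&=(h(\Lambda')\multimap d)\multimap d,\quad&\Omega&=\Lambda'+R+D,
\end{aligned}$$

*and finally*

$$W=u\multimap(\Omega\multimap t)\multimap t.$$

Each use of $W$ spends a $u$ at goal $t$. The $u$'s can be recovered at goal $r$, but the way back to $t$ requires a derivation of $g$. The type $D$ serves to dispose of whatever that derivation leaves unused.

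**Lemma 16** *The type $W$ is iterable iff $\Gamma\vdash g$ for some multiset $\Gamma$ over $\Lambda$.*

Proof:

**1.** Suppose that $\Gamma\vdash g$. We first record two properties of $h$.

A simultaneous induction gives $T,T^\downarrow\vdash e$ and $e,T^\uparrow\vdash T$. Hence $\Xi,h(\Xi),e\vdash e$ for every product-free $\Xi$. So $\Xi+h(\Xi)$ is a modifier, and $\#h(\Xi)=-\#\Xi$.

If $\#\Xi=0$, then $h(\Xi)$ is a modifier by itself. Indeed, its members have the form $\Theta_i\multimap p_i$ with $\Theta_i$ consisting of primitives. Count zero means that $\sum\Theta_i=\sum p_i$, so the product of the $p_i$ serves as $X$.

Next, decomposing our types by steps of kinds 3, 4 and 1 gives the following walks. Their side sequents are axioms and $\Gamma\vdash g$.

| type | walk | effect |
|---|---|---|
| $W$ | $t\to t$ | $\Omega-W-u$ |
| $S_1$ | $t\to r$ | $-S_1$ |
| $R$ | $r\to r$ | $u-R$ |
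| $S_2$ | $r\to t$ | $-S_2-\Gamma$ |
| $D$ | $d\to d$ | $h(\Lambda')-D$ |

The multiset $\Gamma'=\Gamma+S_1+S_2$ has count zero. Choose $k$ such that $\Xi=k\Lambda'-\Gamma'\ge0$. The closed walks $W^kS_1R^kS_2$ and $D^k$ give

$$kW\ \Rightarrow\ \Xi+kD\ \Rightarrow\ \bigl(\Xi+h(\Xi)\bigr)+h(\Gamma').$$

The last multiset is a sum of two modifiers. By Lemma 4 and Theorem 7, $W$ is iterable.

**2.** Suppose that $W$ is iterable, and take an infinite $W$-run. We wait three times.

After the first wait, every head is $W$, $u$, a member of $\Omega$ or $h(\Lambda')$, or a type over $P$. Among these, only $D$ has value $d$ or a premise with goal $d$. So if the goal $d$ occurred infinitely often, all moves would eventually have head $D$. This is impossible, since such a move uses up a copy of $D$ and adds none.

Go past the last use of $D$ and wait again. Members of $h(\Lambda')$ are now no longer heads. Nor is $u$, which has no premises. If the goal ever lies in $P$, then all further heads are types over $P$ taken out of the antecedent, whose length would decrease forever. So the goal is always $t$ or $r$, and the heads are $W,R,S_1,S_2$.

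Wait a third time. From now on, side premises contain only $W$, $u$ and members of $\Omega$. The only one of these types with value $u$ is $u$ itself. So each move with head $W$ uses up a $u$ and adds none. Likewise, each move with head $R$ uses up an $R$ and adds none. The goal therefore cannot become constant, and $S_2$ is eventually used.

Its side premise gives a derivable sequent $\Gamma\vdash g$, where $\Gamma$ consists of copies of $W$, $u$ and members of $\Omega$. Among these, only members of $\Lambda$ have a value in $P$. By induction from the root, all goals in a normal tree of $\Gamma\vdash g$ lie in $P$ and all heads are types over $P$. Every member of $\Gamma$ is a head, so $\Gamma$ is a multiset over $\Lambda$. $\square$

**Theorem 17** *BVASS reachability reduces in polynomial time to iterability of a product-free type. Hence iterability is Ackermann-hard and not primitive recursive.*

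Proof: We use the familiar encoding of rules by types. Take the states as primitives, together with a primitive $x_i$ for each counter. For the four forms of rule, put into $\Lambda$ respectively

$$q,\qquad x_i\multimap q'\multimap q,\qquad(x_i\multimap q')\multimap q,\qquad q'\multimap q''\multimap q.$$

Then $q(v)$ is reachable iff $\Gamma+\sum_iv_ix_i\vdash q$ for some $\Gamma$ over $\Lambda$. From left to right, use induction on the inference. The multiset $\Gamma$ always contains the type of an axiom, so no empty antecedent arises. From right to left, use induction on a normal tree, noting that a premise with goal $x_i$ must be $x_i\vdash x_i$.

Now apply Lemma 16 with $g=q$. The length of $W$ is linear in that of $\Lambda$. $\square$

**Corollary 18** *Being a modifier is in NP. The least $k$ for which $kA$ is a modifier is not bounded, over iterable types $A$, by any primitive recursive function of $|A|$.*

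Proof: By Lemmas 3 and 4, a vanishing sequence together with derivations of its side sequents is a certificate of polynomial size. A primitive recursive bound on $k$ would therefore give a primitive recursive test for iterability. $\square$

## 6 Limit points revisited

The grammars $G_n$, $n\ge1$, of (Costa Florêncio, 2003) assign $Q=a\backslash a^a$ to the symbol $\mathsf c$. As the Appendix shows, $Q,Q\vdash Q$. So one $\mathsf c$ can always be replaced by several, and Lemmas 5 and 10 of that paper do not hold as stated. Its theorems are nevertheless true, and its plan works once $Q$ is replaced.

**Corollary 19** *Let $E$ be any non-iterable type of count zero. There are rigid grammars assigning $E$ to $\mathsf c$ whose languages form a strictly ascending chain. The union of the chain is the permutation closure of $\mathsf{sac}^*$, which also has a rigid grammar.*

Proof: Let $B_n$ be a join of the multisets $a+iE$, $0\le i\le n$. Assign $B_n\multimap s$ to $\mathsf s$, $a$ to $\mathsf a$ and $E$ to $\mathsf c$. By counts, every sentence has exactly one $\mathsf s$ and one $\mathsf a$.

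Every number $i\le n$ of $\mathsf c$'s occurs. Only finitely many numbers occur, since each $i\ge1$ that does gives $iE\vdash a\multimap(B_n\multimap s)\multimap s$. So a subsequence of these languages is the required chain. The union is generated by $\mathsf s\mapsto a\multimap s$, $\mathsf a\mapsto a$, $\mathsf c\mapsto a\multimap a$. $\square$

One such type is $E=(p\multimap q)\multimap(q\multimap p)\multimap z\multimap z$. In an infinite $E$-run, after waiting, every head is $E$ and every goal is $z$, so nothing is added to the antecedent. After waiting again, some side premise $nE,p\vdash q$ must be derivable, which counts forbid.

## 7 Conclusion

Types $X/X$ are, up to powers, the only source of unbounded repetition in **LP** and **LP**$_\emptyset$. With this fact, the criterion for joins extends from finite sets to context-free sets. A comparison of counts settles the finite case, whereas the set of powers of one type already gives an Ackermann-hard problem.

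We have no upper complexity bound, because Lemma 11 gives no estimate of $N$. The proofs also use commutativity throughout, and we do not know which types are iterable in **L**.

## 8 Appendix: Derivations

**1.** In our notation $Q=a\multimap(a\multimap a)\multimap a$. The following derivation has no empty antecedent.

| | sequent | justification |
|---|---|---|
| (i) | $Q,a,a\multimap a\vdash a$ | $[\multimap L]$ twice |
| (ii) | $Q,a\multimap a\vdash a\multimap a$ | $[\multimap R]$ on (i) |
| (iii) | $Q,Q,a,a\multimap a\vdash a$ | cut (ii) into (i) |
| (iv) | $Q,Q\vdash Q$ | $[\multimap R]$ twice |

Its lambda term is $\lambda x\lambda k.\,f\,x\,(\lambda y.\,f'\,y\,k)$.

**2.** Let

$$\Delta_1=\{x\multimap(y\multimap p)\multimap p,\ \ y\multimap(x\multimap q)\multimap q\},\qquad\Delta_2=\{(x\multimap z)\multimap z,\ \ x\multimap z\multimap z\}.$$

For every $n$, the multiset $n\Delta_1+\Delta_2$ vanishes. A phase at $z$ produces an $x$. Alternating phases at $p$ and $q$ exchange it for a $y$ and back, $n$ times. A last phase at $z$ consumes it.

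But $\Delta_1$ is not iterable. In an infinite $\Delta_1$-run, after waiting, all heads are in $\Delta_1$ and the goal is constant, say $p$. Every move then uses up an $x$ and adds only a $y$, which is impossible. So the cone contains $\Delta_1+\frac1n\Delta_2$ for all $n\ge1$, but not the limit of these points.
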